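\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\val}{\mathrm{val}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Energy-Optimal Spatial Tree Algorithms\\ in Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a spatial accelerator, a message costs more the farther it travels. The spatial computer model measures the total distance traveled, called \emph{energy}, together with the \emph{depth} of a computation. For an $n$-vertex tree stored in light-first order along the Hilbert or Z-order curve, Baumann et al.\ (IPDPS 2024) gave randomized algorithms for treefix sums and batched lowest common ancestors (LCA) with $O(n\log n)$ energy and $O(\log^2 n)$ depth.
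In the same setting, we determine the energy of both problems up to constant factors. Our algorithms are deterministic and have $O(\log n)$ depth on trees of any degree. Treefix sums take $\Theta(n)$ energy. Batched LCA, with $O(1)$ queries per vertex and each answer delivered to one of its query vertices, takes $\Theta(n\sqrt{\log n})$ energy. The LCA lower bound assumes $O(\log n)$-bit words, polynomially many rounds, and prescribed vertex names. It holds for randomized algorithms, for every layout, and after arbitrary preprocessing of the tree.
\end{abstract}

\section{Introduction}

Wafer-scale processors and reconfigurable arrays spread many small cores over a two-dimensional surface. Each core has little memory, and nearby cores communicate more cheaply than distant ones. Dense, regular computations fit this geometry well. For sparse data, both the layout and the algorithm have to be designed around it.

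Trees are the first case to understand. Two tree operations, treefix sums and lowest common ancestors (LCA), recur in graph algorithms such as minimum cut~\cite{Karger}. Baumann et al.~\cite{Baumann} showed that both admit near-linear communication distance at poly-logarithmic depth. Their bounds leave a logarithmic gap to the trivial linear lower bound. This work closes the gap for both operations and finds that the two answers differ.

\subsection{Methodology}

We work in the \emph{spatial computer model}~\cite{Spatial,Primitives}. Processors with constant-size memories sit on a square grid. The \emph{energy} of a computation adds up the Manhattan lengths of its messages, and its \emph{depth} counts the messages on a longest dependency chain. Our algorithms accept the same inputs and produce the same outputs as those of~\cite{Baumann}, so the bounds in Table~\ref{tab:results} compare directly.

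\subsection{Limitations of State-of-the-Art}

\subsubsection*{Spatial Computer}
Tight energy bounds are known for scans, selection, and sorting~\cite{Spatial,Primitives}. For trees, the best bounds that we know of are those of Baumann et al.~\cite{Baumann}. Their \emph{light-first} layout lets all vertices communicate with their neighbors in $O(n)$ energy. Their treefix and LCA algorithms run $O(\log n)$ stages, each with linear energy and up to logarithmic depth. No superlinear lower bound was known to us for either problem.

\subsubsection*{PRAM}
Tree contraction~\cite{MillerReif} can be done deterministically with optimal work by the leaf-removal schedule of Abrahamson et al.~\cite{Abrahamson} and Kosaraju and Delcher~\cite{Kosaraju}. We use this schedule unchanged. We also use the reduction from LCA to range minima~\cite{Berkman} and the standard technique of splitting a range at a dyadic boundary, with groups of logarithmic size (see~\cite{Blelloch}). These works do not account for distance, and a direct simulation pays up to $\Theta(\sqrt n)$ energy per memory access.

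\subsubsection*{DRAM}
Leiserson and Maggs~\cite{Leiserson} contract trees on distributed random-access machines so that no step congests a cut much more than the input does. Such a guarantee keeps the cost per step from growing. Linear energy requires it to decay.

\subsubsection*{Labeling Schemes and VLSI}
Peleg~\cite{Peleg} proved that vertex labels need $\Theta(\log^2 n)$ bits if two labels must determine the prescribed name of the LCA. When the scheme may choose the names, $O(\log n)$ bits suffice~\cite{Alstrup}. Our lower bound rests on the same phenomenon, and our hard trees resemble those used for distance labels~\cite{Gavoille}. A bound on label size does not by itself bound energy, because nearby processors can share their memories. We combine the idea with a count of the information crossing geometric cuts, as in VLSI complexity~\cite{Thompson}.

\subsection{Key Insights and Contributions}

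\begin{table}[t]
\centering
\caption{Bounds for Trees of Arbitrary Degree}
\label{tab:results}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Problem & Cost & Randomized~\cite{Baumann} & Here, deterministic\\
\midrule
Treefix sum & energy & $O(n\log n)$ & $\Theta(n)$\\
 & depth & $O(\log^2 n)$ & $O(\log n)$\\
Batched LCA & energy & $O(n\log n)$ & $\Theta(n\sqrt{\log n})$\\
 & depth & $O(\log^2 n)$ & $O(\log n)$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize For bounded degree, the treefix depth in~\cite{Baumann} is $O(\log n)$.}
\end{table}

First, a light-first layout becomes cheaper as the tree is contracted. Restrict a binary tree to any $m$ vertices that are closed under LCA, and leave them where they are. On the Hilbert curve, the edges of the resulting tree have total length $O(\sqrt{mn})$ (Theorem~\ref{thm:distance}). A slightly weaker bound holds in Z-order (Theorem~\ref{thm:block}). The case $m=n$ is the layout theorem of~\cite{Baumann} for binary trees.

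The energy of successive contraction phases therefore decays geometrically. Together with a constant-depth encoding of arbitrary trees as binary trees, this gives deterministic treefix sums in $O(n)$ energy and $O(\log n)$ depth for any associative operator (Theorem~\ref{thm:treefix}). An entire treefix sum thus meets the bounds that~\cite{Baumann} proves for a single exchange between parents and children.

Second, an LCA query can be answered close to its endpoints. A group of about $\log n$ consecutive processors needs only $O(\log n)$ words about the rest of the tree, and it can store them collectively. After preprocessing with $O(n\sqrt{\log n})$ energy, a query costs the diameter of a group, which is $O(\sqrt{\log n})$ (Theorem~\ref{thm:lca}).

Third, this cost is necessary. A region with far fewer than $\log n$ processors cannot store most of the answers it may be asked for, so it has to import them. With logarithmic words, polynomially many rounds, and prescribed names, a batch of $q\le n/8$ queries needs $\Omega(q\sqrt{\log n})$ energy, whatever the layout and preprocessing (Theorem~\ref{thm:lower}).

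\subsection{Limitations of the Proposed Approach}

As in~\cite{Baumann}, the algorithms assume that the tree has been laid out beforehand, which costs $O(n^{3/2})$ energy once. The LCA lower bound is asymptotic, and we have not optimized its constant. It does not cover variants in which the algorithm may rename the vertices. We do not claim that the depth of the LCA algorithm is optimal.

\section{Background}

\subsection{Model of Computation}

The grid has $\sqrt n\times\sqrt n$ processors, where $n\ge 4$ is a power of four, following the convention of~\cite{Spatial}. A processor knows $n$ and its own location and stores $O(1)$ words of $\Theta(\log n)$ bits. Computation proceeds in synchronous rounds. In one round, a processor sends and receives $O(1)$ messages of $O(1)$ words and performs $O(1)$ operations. We prove every depth bound by bounding the number of rounds. Logarithms are binary.

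\subsection{Space-Filling Curves}

A curve numbers the processors $0,\dots,n-1$, and we address processors by these \emph{positions}. A curve is \textbf{distance-bound}~\cite{Baumann} if positions $i$ and $j$ are at distance $O(\sqrt{|i-j|})$. The Hilbert curve has this property~\cite{Niedermeier}.

A \emph{$k$-block}, or block of level $k$, is a set of positions $\{i2^k,\dots,(i+1)2^k-1\}$. We call a curve \textbf{block-bound} if every $k$-block has diameter $O(2^{k/2})$. Every distance-bound curve is block-bound. So is the Z-order curve, whose $k$-blocks are rectangles with sides $2^{\lceil k/2\rceil}$ and $2^{\lfloor k/2\rfloor}$.

\subsection{Trees}

The input is a rooted tree $T$ with $n$ vertices. A vertex is its own ancestor and descendant. We write $\pa(v)$ for the parent of $v$ and $s(v)$ for the number of its descendants. When a tree is numbered in preorder, we identify vertices with their numbers. The descendants of $v$ then form the interval $[v,e(v)]$, where $e(v)=v+s(v)-1$. As in~\cite[Sec.~III-D]{Baumann}, a vertex knows the positions of its parent and of its left and right siblings, where these exist.

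\section{Spatial Tree Layouts}\label{sec:layouts}

We bound the total edge length of a contracted tree whose remaining nodes have not moved. We treat binary trees first and reduce general trees to them in Section~\ref{sec:unbounded}.

\subsection{Heavy-Last Order}

A preorder is \emph{light-first}~\cite{Baumann} if it visits the children of each vertex by increasing subtree size. We need less. A preorder is \textbf{heavy-last} if the last child of each vertex has a largest subtree among its siblings. Every light-first order is heavy-last.

Let $F$ be a tree with $\nu$ nodes, each with at most two children, numbered in heavy-last order. We say that $F$ is \emph{stored in heavy-last order} if its nodes are assigned to processors in nondecreasing order along the curve, with one to three nodes per processor. Thus $n\le\nu\le 3n$, and the positions of nodes $a$ and $b$ differ by at most $|a-b|$. The input tree $T$ always has one vertex per processor.

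A nonempty set $U$ of nodes is \emph{closed} if it contains the LCA of any two of its members. The \emph{contracted tree} $F[U]$ joins each node of $U$ to its nearest proper ancestor in $U$, if it has one. The \emph{energy of $F[U]$} is the cost of sending one message along each of its edges. An edge $(a,b)$ with $a<b$ has \emph{span} $b-a$, and it \emph{crosses gap} $g$ if $a\le g<b$.

The next lemma extends the halving argument of~\cite[Sec.~III-C]{Baumann} to contracted trees.

\begin{lemma}\label{lem:gap}
Let $U$ be closed and $j\ge0$. Each gap is crossed by at most two edges of $F[U]$ with span in $[2^j,2^{j+1})$. Consequently, $F[U]$ has at most $2\nu/2^j$ such edges.
\end{lemma}
\begin{IEEEproof}
Let $(a_1,b_1),\dots,(a_r,b_r)$ be all edges crossing gap $g$, ordered so that $b_1>\dots>b_r$. Put $\ell_i=b_i-a_i$. For a node $a$ with two children, let $\lambda(a)$ be the size of its first subtree. Heavy-last order gives $\lambda(a)<s(a)/2$.

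Fix $i<r$. Since $a_i\le g<b_{i+1}<b_i$, the node $b_{i+1}$ is a proper descendant of $a_i$. The LCA of $b_i$ and $b_{i+1}$ is therefore a descendant of $a_i$. It is also a proper ancestor of $b_i$ and lies in $U$, so it equals $a_i$. Hence $b_{i+1}$ lies in the first subtree of $a_i$ and $b_i$ lies in the second. As $a_{i+1}$ is a descendant of $a_i$, we get
\begin{equation}\label{eq:nest}
\ell_{i+1}\le b_{i+1}-a_i\le\lambda(a_i)<\ell_i .
\end{equation}

Suppose also that $i+1<r$. The same argument puts $b_{i+1}$ in the second subtree of $a_{i+1}$. So $a_{i+1}\ne a_i$, and $a_{i+1}$ lies in the first subtree of $a_i$. By~\eqref{eq:nest},
\[
\ell_{i+2}\le\lambda(a_{i+1})<s(a_{i+1})/2\le\lambda(a_i)/2<\ell_i/2 .
\]
The spans decrease and more than halve every two steps, which proves the first claim. For the second, each edge in question crosses at least $2^j$ of the $\nu-1$ gaps.
\end{IEEEproof}

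\subsection{Distance-Bound Curves}

\begin{theorem}\label{thm:distance}
Let the binary tree $F$ be stored in heavy-last order on a distance-bound curve. For every closed set $U$ of $m$ nodes, $F[U]$ has energy $O(\sqrt{mn})$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:gap}, the energy is at most a constant times
\[
\sum_{j\ge0}2^{j/2}\min\{m,\ 2\nu/2^j\}.
\]
The terms increase geometrically until $2^j$ reaches $2\nu/m$ and decrease geometrically afterwards. The largest is $O(\sqrt{m\nu})$.
\end{IEEEproof}

The bound is tight for $2\le m\le n$. In a path every nonempty set is closed, and the grid contains $m$ processors at pairwise distance $\Omega(\sqrt{n/m})$.

\subsection{Block-Bound Curves}

In Z-order, an edge of small span can be long if it crosses the boundary of a large block. Lemma~\ref{lem:gap} limits the number of such edges as well.

\begin{theorem}\label{thm:block}
Let the binary tree $F$ be stored in heavy-last order on a block-bound curve. For every closed set $U$ of $m$ nodes, $F[U]$ has energy $O\bigl(\sqrt{mn\log(2\nu/m)}\bigr)$.
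\end{theorem}
\begin{IEEEproof}
We count the edges whose endpoints are stored in different $k$-blocks. By Lemma~\ref{lem:gap}, at most $4\nu/2^k$ edges have span at least $2^k$. Fewer than $\nu/2^k$ gaps separate consecutive $k$-blocks, and each is crossed by at most $2k$ edges of smaller span. The count is thus at most $(2k+4)\nu/2^k$.

Charge each edge between distinct processors to the largest $k$ for which it is counted. It lies within a $(k+1)$-block and costs $O(2^{k/2})$. So the energy is at most a constant times
\[
\sum_{k\ge0}2^{k/2}\min\{m,\ (2k+4)\nu/2^k\}.
\]
Let $r=\nu/m$ and $k_0=\lceil\log(r\log 2r)\rceil$. The terms with $k\le k_0$ sum to $O(m2^{k_0/2})$, and the others sum to $O((k_0+1)\nu2^{-k_0/2})$. Both are $O(m\sqrt{r\log 2r})$.
\end{IEEEproof}

\subsection{Unbounded Degree Trees}\label{sec:unbounded}

Let $T$ have arbitrary degree and be in heavy-last order. We encode it by a \emph{virtual tree} $F$, a variant of the usual first-child, next-sibling representation. Processor $v$ holds up to three nodes:
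\begin{itemize}
\item a leaf $v^0$;
\item a node $v^1$, if $v$ has a child;
\item a node $v^2$, if $v$ has a right sibling $v'$.
\end{itemize}
Let $\low(v)$ be $v^1$ if it exists and $v^0$ otherwise. Let $\tp(v)$ be $v^2$ if it exists and $\low(v)$ otherwise. The children of $v^1$ are $v^0$ and $\tp(v+1)$, in this order. The children of $v^2$ are $\low(v)$ and $\tp(v')$, in this order. The root is $\tp(0)$.

\begin{lemma}\label{lem:virtual}
The virtual tree is stored in heavy-last order, and the leaves below $\low(v)$ are $v^0,\dots,e(v)^0$ from left to right. On a block-bound curve, it can be built in $O(n)$ energy and $O(1)$ depth.
\end{lemma}
\begin{IEEEproof}
By induction on decreasing $v$, the leaves below $\low(v)$ correspond to the descendants of $v$. Those below $\tp(v)$ correspond to the descendants of $v$ and of its later siblings. Both lists are in increasing order. The existing nodes among $v^2,v^1,v^0$ form a chain of first children, so they are consecutive in the preorder of $F$. This preorder therefore visits the processors in increasing order.

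Every inner node has two children, so we may compare subtrees by their numbers of leaves. The first subtree of $v^1$ has one leaf. The first subtree of $v^2$ has $s(v)$ leaves. Its second subtree has at least as many, because it contains the leaves of the last sibling of $v$. Hence $F$ is heavy-last.

To build $F$, each first child notifies its parent in $T$. Now every processor knows which nodes it holds. For $v>0$, the parent of $\tp(v)$ is $u^2$ if $v$ has a left sibling $u$, and $(v-1)^1$ otherwise. Each such node $\tp(v)$ sends a reference to itself to this parent. All these messages follow edges of $F$, so Theorem~\ref{thm:block} with $m=\nu$ bounds their energy by $O(n)$.
\end{IEEEproof}

\section{Creating the Layout}

Baumann et al.\ construct their layout with a randomized algorithm. Heavy-last order requires no sorting, so standard PRAM results give a deterministic construction. Here, the vertices start in arbitrary distinct processors, and each also knows its first child.

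We use the following facts. An EREW PRAM with $O(n/\log n)$ processors and $O(n)$ cells can rank a list of length $O(n)$ deterministically in $O(\log n)$ steps~\cite{Anderson}. Segmented scans have the same bounds. The Euler tour technique~\cite{Tarjan} reduces subtree sizes and preorder numbers to these two operations. The construction is:
\begin{enumerate}
\item Compute all subtree sizes.
\item Concatenate the child lists, with one header per vertex, and rank the result into an array. Find a largest child of every vertex by a segmented scan, and relink it to the end of its sibling list.
\item Compute the new preorder numbers. Each vertex reads the numbers of its adjacent siblings and receives that of its parent by a segmented scan of the array.
\item Send every vertex to its position.
\end{enumerate}

\begin{theorem}\label{thm:create}
A heavy-last layout can be computed deterministically in $O(n^{3/2})$ energy and $O(\log n)$ depth.
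\end{theorem}
\begin{IEEEproof}
Assign $O(1)$ PRAM processors and cells to each grid processor. Accesses are exclusive, so a PRAM step takes $O(1)$ rounds of requests and replies. The four steps send $O(n)$ messages in total, each over distance $O(\sqrt n)$.
\end{IEEEproof}

\section{Treefix Sum}\label{sec:treefix}

Every vertex $v$ holds a value $\val(v)$ of $O(1)$ words, and $\circ$ is an associative operator computable in constant time. We adjoin an identity if there is none. The operator need not be commutative or invertible. The \emph{treefix sum} at $v$ is $\val(v)\circ\dots\circ\val(e(v))$. The \emph{top-down treefix sum} at $v$ combines the values on the path from the root to $v$, in that order.

We compute both by contracting the virtual tree $F$ and then undoing the contraction. Throughout this section, $T$ is in heavy-last order on a block-bound curve.

\subsection{Tree Contraction}

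We follow the schedule of~\cite{Abrahamson,Kosaraju}. It needs the leaves to be numbered from left to right, which $F$ provides: leaf $v^0$ has number $v$.

\subsubsection{Shunt}
Let $x$ be a leaf of the current tree with parent $p$, sibling $y$, and grandparent $g$. The operation \textsc{Shunt}$(x)$ deletes $x$ and $p$ and puts $y$ in the place of $p$ as a child of $g$. It uses $O(1)$ messages along the three edges at $p$.

\subsubsection{Schedule}
There are phases $k=0,\dots,\log n-1$. Phase $k$ \emph{selects} the leaves whose number is an odd multiple of $2^k$, except for leaf $n-1$. It has two steps:
\begin{enumerate}
\item Shunt all selected leaves that are first children.
\item Shunt the other selected leaves.
\end{enumerate}
At the end, the root and the leaves $0$ and $n-1$ remain. We include the standard argument that the shunts do not interfere.

\begin{lemma}\label{lem:independent}
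Every selected leaf has a grandparent. The leaves shunted in one step have distinct parents, and their siblings and grandparents survive that step.
\end{lemma}
\begin{IEEEproof}
The leaves $0$ and $n-1$ stay in different subtrees of the root, so no other leaf is ever a child of the root.

Between two selected leaves lies a multiple of $2^{k+1}$, which survives the phase. So selected leaves are never consecutive, and in particular never siblings. A node can change from second to first child only when its sibling is shunted. Hence all leaves of step~2 are second children.

Suppose that two leaves of one step had adjacent parents. They are both first children or both second children, so they would be consecutive leaves. This is impossible, and the claim follows.
\end{IEEEproof}

\begin{lemma}\label{lem:contract}
The contraction takes $O(n)$ energy and $O(\log n)$ depth.
\end{lemma}
\begin{IEEEproof}
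The current tree is always $F[U]$ for a closed set $U$. Indeed, after \textsc{Shunt}$(x)$, all remaining descendants of $p$ are descendants of $y$. So neither $p$ nor $x$ is the LCA of two remaining nodes, and $g$ is the nearest remaining proper ancestor of $y$.

By Lemma~\ref{lem:independent}, a step takes $O(1)$ rounds and sends $O(1)$ messages along each current edge. Throughout phase $k$, we have $|U|=\Theta(n/2^k)$. By Theorem~\ref{thm:block}, the total energy is
\[
\sum_{k\ge0}O\Bigl(n\sqrt{(k+1)/2^k}\Bigr)=O(n).
\]
There are $2\log n$ steps, which gives the depth.
\end{IEEEproof}

\subsection{Uncontraction}

Give leaf $v^0$ the value $\val(v)$. For a node $p$ of $F$, let $P(p)$ combine the values of the leaves below $p$ from left to right. By Lemma~\ref{lem:virtual}, the treefix sum at $v$ is $P(\low(v))$, and this node is held by processor $v$.

Each current non-root node $y$ stores a map $f_y(z)=a\circ z\circ b$ as a pair $(a,b)$. Initially, it is the identity map. We maintain that a node $p$ with current children $y,y'$ satisfies
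\[
P(p)=f_y(P(y))\circ f_{y'}(P(y')).
\]
In \textsc{Shunt}$(x)$, the value $c=f_x(P(x))$ is known. Define $\varphi_p(z)=c\circ f_y(z)$ if $x$ is a first child, and $\varphi_p(z)=f_y(z)\circ c$ otherwise. Then $P(p)=\varphi_p(P(y))$. Replacing $f_y$ by $z\mapsto f_p(\varphi_p(z))$ preserves the invariant, and the new map is again given by a pair. The deleted node $p$ keeps $\varphi_p$, a reference to $y$, and the number of the step. A node is deleted only once, so constant memory suffices.

After the contraction, the root computes its value from its two leaves. We then go through the steps in reverse. Each inner node $p$ deleted in the current step asks its recorded node $y$ for $P(y)$ and applies $\varphi_p$. The value $P(y)$ is available because $y$ survived that step.

\subsection{Top-down Treefix Sum}

Label the two edges from $v^1$ to its children with $\val(v)$, and label all other edges of $F$ with the identity. Let $D(p)$ combine the labels on the path from the root to $p$. The node $u^1$ is a proper ancestor of $\tp(v)$ exactly when $u$ is a proper ancestor of $v$. So the top-down sum at $v$ is $D(\tp(v))\circ\val(v)$.

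Each current non-root node $y$ stores the combined label $d_y$ of the path in $F$ from its current parent to $y$. \textsc{Shunt}$(x)$ replaces $d_y$ by $d_p\circ d_y$. The deleted nodes keep their labels, and $p$ records $g$, $x$, and the step. At the root, $D$ is the identity. When the step is undone, $p$ asks $g$ for $D(g)$, and we obtain $D(p)=D(g)\circ d_p$ and $D(x)=D(p)\circ d_x$.

\begin{theorem}\label{thm:treefix}
Let a tree of any degree be stored in heavy-last order, for example light-first order, on a block-bound curve. Treefix sums and top-down treefix sums can be computed deterministically in $O(n)$ energy and $O(\log n)$ rounds, and hence $O(\log n)$ depth. The energy and the number of rounds are optimal in the worst case.
\end{theorem}
\begin{IEEEproof}
Undoing a step takes $O(1)$ rounds and sends $O(1)$ messages along the edges that the step used. The upper bounds thus follow from Lemmas~\ref{lem:virtual} and~\ref{lem:contract}.

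For optimality, take a path with all values zero under addition. Change the value at the leaf to one, or at the root for top-down sums. Every result changes. Each of the other $n-1$ processors must therefore receive a message in one of the two runs, so one run uses $\Omega(n)$ energy. The number of processors whose states differ between the runs grows by at most a constant factor per round, so $\Omega(\log n)$ rounds are needed.
\end{IEEEproof}

\section{Lowest Common Ancestor}\label{sec:lca}

We keep the conventions of~\cite[Sec.~VI]{Baumann}. A query $(u,v)$ is given to both $u$ and $v$, each vertex occurs in $O(1)$ queries, and one of the two vertices must output the LCA. We may assume $u<v$.

The algorithm works for \emph{any} preorder on a block-bound curve, provided that each vertex knows its parent and its subtree size. In heavy-last order, Theorem~\ref{thm:treefix} supplies the sizes. The two endpoints of a query do not coordinate. Each computes a candidate and recognizes on its own whether that candidate is the answer.

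\subsection{Range Minima}

It is folklore that in preorder, the LCA of $u<v$ is the smallest parent of a vertex in $(u,v]$. We add enough information to recognize the minimum. For $i>0$, let
\[
\key(i)=(\pa(i),\,-i,\,e(i)),
\]
ordered lexicographically, and let $\key(0)=\infty$. We say that $\key(i)$ \emph{fits} the query $(u,v)$ if $\pa(i)\le u$ and $v\le e(i)$. The value $\infty$ fits no query.

\begin{lemma}\label{lem:fit}
Among the keys of $(u,v]$, the smallest fits the query and no other does. Its first component is the LCA of $u$ and $v$.
\end{lemma}
\begin{IEEEproof}
Let $z$ be the LCA. Since $z\le u<v$, some child $c$ of $z$ is an ancestor of $v$. If $c\le u$, then $c$ would also be an ancestor of $u$. So $c\in(u,v]$, and $\key(c)$ fits.

Every $i\in(u,v]$ is a proper descendant of $z$, so $\pa(i)\ge z$. The children of $z$ after $c$ are larger than $v$. Hence $\key(c)$ is the smallest key of the range.

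If $i\in(u,v]$ has a fitting key, then $i$ is an ancestor of $v$ with $\pa(i)\le u<i$. Numbers increase along the path from the root to $v$, so only one vertex has this property.
\end{IEEEproof}

Let $B_j(x)$ be the $j$-block containing $x$, and let $\mu(B)$ be the smallest key in a block $B$. A block $B$ of level $j<\log n$ has a \emph{twin} $B'$, the other half of its $(j+1)$-block. Define
\[
\sigma(B)=\begin{cases}(\mu(B'),\infty)&\text{if $B'$ precedes $B$,}\\(\infty,\mu(B'))&\text{if $B'$ follows $B$.}\end{cases}
\]
Minima of pairs are taken componentwise, and an empty minimum is $(\infty,\infty)$. The twins of $B_0(x),\dots,B_{k-1}(x)$ partition $B_k(x)\setminus\{x\}$. So the pair
\[
W_k(x)=\min_{j<k}\sigma(B_j(x))
\]
consists of the smallest key before $x$ and the smallest key after $x$ within $B_k(x)$.

For a query $(u,v)$, let $k$ be the level at which $B_k(u)$ and $B_k(v)$ are twins. This is the highest bit in which $u$ and $v$ differ. The \emph{candidate} of $u$ is the second component of $W_k(u)$. The candidate of $v$ is the smaller of $\key(v)$ and the first component of $W_k(v)$. These are the minima of two ranges that partition $(u,v]$. By Lemma~\ref{lem:fit}, exactly one candidate fits, and it gives the answer.

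\subsection{Group Tables}

Let $K=2^\kappa$ be the smallest power of two with $K\ge\log n$. We call the $\kappa$-blocks \emph{groups}. For a block $B$ of level $j\ge\kappa$ and $0\le k<\log n$, define
\[
\Tab_B[k]=\min_{j\le i<k}\sigma(B_i(x)),
\]
which is the same for all $x\in B$. Then
\begin{equation}\label{eq:split}
W_k(x)=\min\Bigl\{\min_{j<\min(k,\kappa)}\sigma(B_j(x)),\ \Tab_{B_\kappa(x)}[k]\Bigr\}.
\end{equation}

The \emph{manager} of a $0$-block is its only processor. The manager of a $j$-block with $j\ge1$ is the last processor of its first half. That position has exactly $j-1$ trailing ones in binary, so a processor manages at most two blocks. The \emph{home} of a block of level at least $\kappa$ is the group containing its manager. A group is home to itself and to at most one larger block, which is managed by its last processor. We store $\Tab_B[k]$ at offset $k$ in the home of $B$. This takes $O(1)$ words per processor.

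The tables are computed in three steps:
\begin{enumerate}
\item Level by level from the bottom, the manager of each block receives $\mu$ from the managers of its two halves. It computes $\mu$ for its own block and sends each half its value $\sigma$.
\item For all blocks $B$ of level $\kappa\le j<\log n$ in parallel, the manager sends $\sigma(B)$ to the $K$ processors of the home of $B$, one per round.
\item The block of level $\log n$ has only entries $(\infty,\infty)$. Level by level from the top, each block $B^+$ of level $j+1>\kappa$ sends its entries to the matching offsets in the homes of its halves. A half $B$ sets $\Tab_B[k]=\min\{\sigma(B),\Tab_{B^+}[k]\}$ for $k>j$, and $\Tab_B[k]=(\infty,\infty)$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:tables}
Computing the tables takes $O(n\sqrt{\log n})$ energy and $O(\log n)$ depth.
\end{lemma}
\begin{IEEEproof}
Step~1 costs $\sum_j(n/2^j)\,O(2^{j/2})=O(n)$. Step~2 sends $O(n)$ messages within groups, each at cost $O(\sqrt K)$. Step~3 sends $O(K)$ messages within each block of level above $\kappa$, at total cost
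\[
\sum_{j>\kappa}\frac{n}{2^j}\,O(K2^{j/2})=O(n\sqrt K).
\]
Steps~1 and~3 take $O(1)$ rounds per level, since different entries of a table use different processors. Step~2 takes $O(K)$ rounds.
\end{IEEEproof}

\subsection{A Group-Local LCA Algorithm}

Each endpoint $x$ of a query evaluates~\eqref{eq:split} with a \emph{token} that carries $x$, the query, its level $k$, and a running minimum. The token makes one stop per round:
\begin{enumerate}
\item It visits the managers of $B_0(x),\dots,B_{\kappa-1}(x)$ and includes $\sigma(B_j(x))$ in its minimum whenever $j<k$.
\item It visits offset $k$ of the group of $x$ and includes that group's table entry.
\item It returns to $x$, which forms its candidate and outputs the first component if the candidate fits.
\end{enumerate}
Let the constant $c$ bound the number of queries per vertex. The processor at offset $t$ of a group launches its tokens in rounds $ct,\dots,ct+c-1$, at most one per round.

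\begin{theorem}\label{thm:lca}
Let a tree of any degree be stored on a block-bound curve, either in heavy-last order or in any preorder with known subtree sizes. After deterministic preprocessing with $O(n\sqrt{\log n})$ energy and $O(\log n)$ depth, every batch of $q$ queries with $O(1)$ queries per vertex can be answered deterministically in $O(q\sqrt{\log n})$ energy and $O(\log n)$ depth.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:treefix} and Lemma~\ref{lem:tables} cover the preprocessing. Correctness follows from Lemma~\ref{lem:fit} and~\eqref{eq:split}.

The move to the manager of $B_j(x)$ stays inside $B_j(x)$, and the last two moves stay inside the group. A token thus costs $\sum_{j\le\kappa}O(2^{j/2})=O(\sqrt K)$ energy.

Tokens of one group start in different rounds, so they are always at different stages of their route. A processor serves at most four stages: two as a manager, the table stage, and the return. It therefore handles at most four tokens per round. All tokens finish within $cK+\kappa+O(1)=O(\log n)$ rounds.
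\end{IEEEproof}

\subsection{A Matching Lower Bound}

We now allow the algorithm much more freedom. The \emph{name} of a vertex is its number in light-first order. An \emph{LCA scheme} works in two stages:
\begin{enumerate}
\item Knowing the tree but not the queries, it assigns the vertices bijectively to the processors and fills all memories as it likes. This stage is free.
\item Each query, a pair of names, is given to the two processors holding its vertices. The processors then compute in the spatial model.
\end{enumerate}
The scheme may be randomized. Fix a polynomial bound on the number of rounds. A run \emph{succeeds with energy $E$} if its second stage meets that bound, uses at most $E$ energy, gives no wrong answer, and outputs the name of each LCA at one or both of the query's processors.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $1\le q\le n/8$. Suppose that an LCA scheme succeeds with energy $E$ with probability at least $1/2$, on every $n$-vertex binary tree and every batch of $q$ vertex-disjoint queries. Then $E=\Omega(q\sqrt{\log n})$.
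\end{theorem}

The constant depends only on the constants of the model and on the polynomial. We define a random tree and random queries, and then show that small cells of the grid must receive $\Omega(q)$ messages in total.

\subsubsection{The Tree}
Let $h=\lfloor(\log n)/4\rfloor$ and $M=2^h$. Let $L$ be the largest multiple of $h$ with $2^hL\le n/2$, and put $N=2^hL$. For large $n$, we have $N\ge n/4$. For each binary string $\alpha$ of length less than $h$, draw $X_\alpha$ independently and uniformly from $\{1,\dots,M\}$. Write $X$ for the whole collection.

For $|\alpha|=h$, let $T_\alpha$ be a path of $L$ vertices. We call these $N$ vertices \emph{bottom vertices}. For $|\alpha|<h$, build $T_\alpha$ from two downward paths $p_1,\dots,p_M$ and $p'_1,\dots,p'_M$, with root $p_1$. Attach $T_{\alpha0}$ below $p_M$, attach $T_{\alpha1}$ below $p'_M$, and make $p'_1$ a child of $p_{X_\alpha}$. The tree for the empty string has at most $n/2+2\sqrt n$ vertices. Add a path above its root to reach exactly $n$.

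The two subtrees at $p_{X_\alpha}$ have sizes $M-X_\alpha+|T_{\alpha0}|$ and $M+|T_{\alpha1}|$, and the first is smaller. So the light-first order of $T_\alpha$ is
\[
p_1,\dots,p_M,\ T_{\alpha0},\ p'_1,\dots,p'_M,\ T_{\alpha1}
\]
for every $X$. In particular, the names do not depend on $X$. The LCA of a vertex in $T_{\alpha0}$ and a vertex in $T_{\alpha1}$ is $p_{X_\alpha}$, so its name reveals $X_\alpha$.

\subsubsection{The Queries}
The queries are independent of $X$. On each bottom path independently, assign the tags $0,\dots,L-1$ in uniformly random order. A vertex with tag $t$ has \emph{color} $t\bmod h$. If it lies on $T_\beta$, match it to the vertex with tag $t$ on $T_{\beta'}$, where $\beta'$ is $\beta$ with bit $(t\bmod h)+1$ flipped. This is a perfect matching with $N/2\ge q$ pairs. The batch $Q$ consists of $q$ of these pairs, chosen uniformly.

The \emph{target} of a query, and of its two vertices, is the longest common prefix $\alpha$ of $\beta$ and $\beta'$. Its length equals their color, and the answer to the query reveals $X_\alpha$. With $\rho=2q/N\le 8q/n$, the construction has three properties:
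\begin{enumerate}
\item[(a)] Given all tags, each bottom vertex is queried with probability $\rho$.
\item[(b)] A given bottom vertex is queried with a given target with probability at most $\rho/h$.
\item[(c)] Two distinct bottom vertices have the same color with probability at most $1/h$.
\end{enumerate}
In (c), the probability is $1/h$ on different paths and $(L/h-1)/(L-1)$ on the same path.

\subsubsection{Messages Between Cells}
By averaging, fix the random bits of the scheme so that it succeeds with probability at least $1/2$ over $(X,Q)$. Order simultaneous arrivals by their senders. The run is now a function of $(X,Q)$.

Choose $w=\Theta(\log n)$ with $w\ge h$ large enough for two purposes. First, $w$ bits describe the memory of a processor and the name of its vertex. Second, $w-1$ bits describe a message with its sender, receiver, and round. Set
\[
R=\bigl\lfloor h/(16\sqrt w)\bigr\rfloor=\Theta(\sqrt{\log n}).
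\]
Then $R^2w\le h^2/256$ and $R^2\le h/256$.

\begin{lemma}\label{lem:cells}
Fix a partition of the grid into cells of at most $R^2$ processors. Count the messages between different cells, counting zero for an unsuccessful run. The expected count is at least $qh/(4w)$.
\end{lemma}
\begin{IEEEproof}
For a cell $C$, define the following random variables. We omit the index $C$ until we sum over the cells.
\begin{itemize}
\item $S$ lists the memories and vertex names in $C$ after the first stage. It is a function of $X$.
\item $J$ is the set of targets of the queried vertices in $C$. It is a function of $S$ and $Q$.
\item $A\subseteq J$ is the set of targets of the queries answered in $C$.
\item $\tau$ lists the messages entering $C$, with their senders, receivers, and rounds. Their number is $Y$.
\end{itemize}
In an unsuccessful run, set $A=\emptyset$, $\tau=\bot$, and $Y=0$. Below, $H$ denotes Shannon entropy.

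\emph{What the cell stores.} Order the strings $\alpha$ arbitrarily. For a value $\xi$ of $S$, let
\[
\delta_\alpha(\xi)=h-H(X_\alpha\mid X_{<\alpha},\,S=\xi)\ge0 .
\]
By the chain rule, $\Ex\sum_\alpha\delta_\alpha(S)=H(X)-H(X\mid S)\le H(S)\le w|C|$. The value $\xi$ fixes which vertices lie in $C$, and the queries are independent of $S$. So (b) gives $\Pr[\alpha\in J\mid S=\xi]\le R^2\rho/h$. Therefore
\begin{equation}\label{eq:stored}
\Ex\sum_{\alpha\in J}\delta_\alpha(S)\le\frac{R^2\rho}{h}\,w|C| .
\end{equation}

\emph{What the cell receives.} In this paragraph, condition on $S=\xi$ and on a value of $Q$. This fixes $J$. As $Q$ is independent of $X$, the distribution of $X$ is the one given $S=\xi$ alone. Conditioning does not increase entropy, so the chain rule gives
\[
H(X_J)\ge h|J|-\sum_{\alpha\in J}\delta_\alpha(\xi).
\]
Encode $\tau$ by a success bit, then a one and $w-1$ further bits for each message, and finally a zero. This code is prefix-free, so $H(\tau)\le w\,\Ex Y+2$. A value $\tau\ne\bot$ determines the entire computation in $C$, whose answers are then correct. Hence every value of $\tau$ determines $A$ and $X_A$, and
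\begin{align*}
H(X_J)&\le H(\tau)+H(X_J\mid\tau)\\
&\le w\,\Ex Y+2+h\,(|J|-\Ex|A|).
\end{align*}
If $J\ne\emptyset$, the two bounds on $H(X_J)$ yield
\begin{equation}\label{eq:received}
w\,\Ex Y\ge h\,\Ex|A|-\sum_{\alpha\in J}\delta_\alpha(\xi)-2|J| .
\end{equation}
If $J=\emptyset$, then~\eqref{eq:received} holds trivially.

\emph{Summing over the cells.} Remove the conditioning. Let $Z$ count the queried vertices that share both their cell and their color with another bottom vertex. The placement depends only on $X$, so (a) and (c) give
\[
\Ex Z\le N\rho R^2/h=2qR^2/h\le q/128 .
\]
In a successful run, at least $q$ vertices output an answer. Those not counted by $Z$ have distinct colors within each cell, and hence distinct targets. It follows that $\sum_C\Ex|A_C|\ge q/2-q/128$.

The right sides of~\eqref{eq:stored} sum to $R^2\rho wn/h\le qh/32$. Moreover, $\sum_C|J_C|\le 2q$. Averaging~\eqref{eq:received} and summing over the cells gives
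\[
w\sum_C\Ex Y_C\ge qh\Bigl(\frac12-\frac1{128}-\frac1{32}\Bigr)-4q\ge\frac{qh}4
\]
for $h\ge20$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For each $i\in\{0,\dots,R-1\}$, cut the grid after every row and every column whose index is congruent to $i$ modulo $R$. This gives $R$ partitions into cells of at most $R^2$ processors. A unit step in the grid crosses a cut in exactly one of them. So a message of length $d$ connects different cells in at most $d$ partitions.

In every run, the $R$ counts of Lemma~\ref{lem:cells} therefore sum to at most $E$. Taking expectations gives $E\ge Rqh/(4w)=\Omega(q\sqrt{\log n})$.
\end{IEEEproof}

In light-first order, names and positions coincide. Theorems~\ref{thm:lca} and~\ref{thm:lower} thus settle the energy of the problem studied in~\cite{Baumann}.

\begin{corollary}
Consider trees in light-first order on a block-bound curve, with $O(1)$ queries per vertex. Among deterministic or randomized algorithms with polynomially many rounds, the optimal worst-case energy of batched LCA is $\Theta(n\sqrt{\log n})$. It is attained deterministically with $O(\log n)$ depth.
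\end{corollary}

\section{Conclusion}

For trees in light-first order on a block-bound curve, we obtained deterministic algorithms of logarithmic depth and optimal energy for two problems:
\begin{enumerate}
\item \emph{Treefix sums} take $\Theta(n)$ energy, because the total edge length of the layout falls geometrically during contraction.
\item \emph{Batched LCA} takes $\Theta(n\sqrt{\log n})$ energy under the conventions of Section~\ref{sec:lca}. The possible answers at a vertex can fill $\Omega(\log n)$ words, and in two dimensions these cannot all be stored nearby.
\end{enumerate}
The bounds of Section~\ref{sec:layouts} hold for every closed set of nodes, so they also apply to other contraction schedules. It remains open whether the same guarantees can be maintained cheaply when the tree changes.

\end{document}
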